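\documentclass[letterpaper,12pt]{amsart}
\usepackage{times}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\ltwo}{\lambda_{\uparrow 2}}

\begin{document}
\title[The Invisible Hand of Ramanujan]{The Invisible Hand of Ramanujan: Market Structure and the Condensation of Wealth under Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rabani and Schulman showed that in circulation-free Arrow-Debreu markets with one good per agent and CES substitutes, algebraic connectivity governs the speed of t\^atonnement. We show that when goods are strong complements (common exponent $\rho<-1$), it constrains the distribution of wealth. If every agent has at most $\Delta\geq3$ trading partners and $|\rho|>\Delta/(2\sqrt{\Delta-1})$, then in every stable equilibrium one agent holds a constant fraction of all wealth, whatever the number of agents and the utility coefficients. The threshold is sharp. On planar networks every $\rho<-1$ suffices. Wealth may nevertheless concentrate very slowly. On any bounded-degree network whose agents have a uniform and sufficiently strong preference for their own good, if two agents at distance $\ell$ hold about one third and two thirds of the wealth, then the smaller fortune has half-life $\exp(\Theta(|\rho|^{\ell/2}))$.
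\end{abstract}
\maketitle

\section{Introduction}
Which distributions of wealth can a given trading network sustain? In an exchange market the wealth of an agent is the value of her endowment, so this is a question about prices. It has no interesting answer if we ask only that prices be in equilibrium, because the utilities give too much freedom. We ask also that the equilibrium be stable under price adjustment.

Our starting point is a formula of Rabani and Schulman~\cite{RS}. They consider markets in which each agent owns one good and has a CES utility for the goods of her neighbors, with coefficients that are free of circulation. They show that the linearization of proportional t\^atonnement is a quadratic polynomial in the Laplacian of the equilibrium payments. One root of this polynomial is $0$. For gross substitutes, which is the regime they study, the other root lies beyond the spectrum and plays no part. A poorly connected market is then slow, but it is stable.

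In terms of the CES exponent $\rho$, the other root is $1+1/\rho$. For $\rho<-1$ it lies between $0$ and $1$, and every mode below it grows. So at a stable equilibrium the payments must form an expander, even if the underlying network is a path. The payments depend on the prices, and a market can meet this requirement by making most of its agents so poor that their edges hardly count. We ask when it has no other way to meet it.

For networks of maximum degree $\Delta$ we find the exact answer. If $|\rho|$ exceeds $\Delta/(2\sqrt{\Delta-1})$, then in every stable equilibrium all but an $\eps$ fraction of the wealth is held by a number of agents that depends only on $\eps$, $\rho$ and $\Delta$. Below this value, Ramanujan graphs of unbounded size sustain perfect equality. For large $|\rho|$, then, it takes about $4\rho^2$ trading partners to keep wealth dispersed. If the network is planar, no number of partners is enough. These bounds are uniform over all utility coefficients, and they apply to the limit of t\^atonnement from almost every initial price vector.

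We then turn to the question of~\cite{RS}, the time that prices need to equilibrate, and as they do we seek bounds from both sides. We consider arbitrary bounded-degree networks whose agents have a strong preference for their own good. Such a market has equilibria at which small perturbations die out in constant time. Yet from a ball of initial prices of constant radius, the approach to equilibrium takes time doubly exponential in the distance between two rich agents. The agents between the two become so poor that almost no money can pass through them. We determine the logarithm of the half-life of this process up to a constant factor.

\subsection{Other related work}
T\^atonnement can fail to converge under complements~\cite{Scarf}. The value $\rho=-1$ is a known boundary for general CES exchange markets: equilibria are given by a convex program for $-1\leq\rho<0$~\cite{CMPV}, and are PPAD-hard to approximate for each fixed $\rho<-1$~\cite{CPY}. The latter paper also shows that CES equilibrium prices can be doubly exponentially small. In trade theory the markets of~\cite{RS} are Armington models with quasi-symmetric trade costs; see~\cite{AAT} for existence and uniqueness conditions and for variational descriptions of equilibrium.

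The closest work that we know of is in physics. With coefficients in $\{0,1\}$, our differential equation is the gravity transport model of Tamura, Takayasu and Takayasu~\cite{TTT} with injection and dissipation removed. They observed a transition from diffusion to localization. Koike, Takayasu and Takayasu~\cite{KTT} located it on ring lattices and Bethe lattices by linearizing at the uniform state. Related transitions occur for nonlinear and attracting random walks~\cite{SA,GP}. The stability of \emph{equal} prices on a \emph{regular} network, and with it the easy half of our threshold, should therefore be regarded as understood. Our contribution concerns all stable equilibria, on irregular networks with arbitrary coefficients, where there is no explicit solution to linearize at. We take the term wealth condensation from Bouchaud and M\'ezard~\cite{BM}, in whose model it is caused by multiplicative noise.

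The constant in our threshold is that of the Alon--Boppana theorem~\cite{Nilli}. Existing weighted versions~\cite{SrT,PS} give bounds as a graph becomes large, under additional hypotheses on its weights or girth. Here size alone implies nothing, and we need a bound in terms of the largest atom of the stationary measure. We obtain it with the test functions of Brooks and Fujiwara~\cite{Brooks,Fuji}. For planar networks we apply Pl\"umer's weighted form~\cite{Pl} of the Spielman--Teng bound~\cite{SpT}.

Finally, the potential that we use is of a kind familiar for reversible nonlinear Markov chains~\cite{BDFR,EFLS}. We use the resulting convergence of t\^atonnement as a tool and claim no novelty for it. The idea of proving slow motion from a budget of dissipated energy is due to Bronsard and Kohn~\cite{BK}.

\section{The model}\label{sec:model}
The model is that of~\cite{RS}, apart from the range of $\rho$. There are $n\geq2$ agents. Agent $i$ owns one unit of good $i$ and has utility
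\[ u_i(x)=\Big(\sum_{j:\,C_{ij}>0}C_{ij}^{1-\rho}x_{ij}^{\rho}\Big)^{1/\rho}. \]
The coefficients $C_{ij}$ are (a) nonnegative, (b) connected, meaning that the matrix $C$ is irreducible, and (c) circulation-free, meaning that their product around any cycle is the same in both directions. \emph{Throughout, a market is assumed to satisfy (a), (b), (c), and $\rho<-1$.} We write
\[ \theta=|\rho|>1,\qquad a=\frac{\theta}{1+\theta}\in\Big(\frac12,1\Big),\qquad \lambda_*=1+\frac1\rho=\frac{2a-1}{a}\in(0,1). \]
Thus $\theta=a/(1-a)$, and the parameter $\delta$ of~\cite{RS} is $-a$.

By (b) and (c) there are $\psi_i>0$ for which $A_{ij}=\psi_iC_{ij}$ is symmetric~\cite[Eq.~(4.3)]{RS}. Rescaling a row does not affect demands, so we specify a market by the symmetric matrix $A$. At prices $p$ the demand of $i$ for $j$ is
\[ d_{ij}(p)=\frac{p_iA_{ij}p_j^{a-1}}{\sum_kA_{ik}p_k^a}. \]
Prices are positive and sum to $1$, so $p_i$ is also the share of agent $i$ in the total wealth. An equilibrium, always denoted $r$, is a price vector at which $d_j=\sum_id_{ij}$ equals $1$ for every $j$.

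The \emph{network} is the simple graph in which $i\sim j$ if $i\neq j$ and $A_{ij}>0$. Degrees and distances refer to this graph. The diagonal entries $A_{ii}\geq0$ are unrestricted.

\section{The dynamics and our results}
\subsection{Dynamics}
Prices follow continuous-time proportional t\^atonnement,
\begin{equation}\label{dyn} \dot p_j=(d_j-1)p_j. \end{equation}
The sum of the prices is conserved and $\dot p_j\geq-p_j$, so solutions exist and remain positive for all $t\geq0$.

At an equilibrium $r$ put $p_j=r_je^{\alpha_j}$, and let $\dot\alpha=D\alpha$ be the linearized dynamics. The eigenvalues of $D$ are real, and one of them is a $0$ that comes from scaling all prices. The largest of the other $n-1$ is the \emph{damping rate}. We call $r$ \emph{stable} if the damping rate is negative, and \emph{weakly stable} if it is nonpositive. Weak stability is necessary for stability in the sense of Lyapunov.

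\subsection{Results}
At an equilibrium $r$ the payments $r_jd_{ij}(r)$ form a symmetric matrix. Let $L_r$ be its normalized Laplacian. Its second smallest eigenvalue $\ltwo(L_r)$ is the algebraic connectivity. The following is the formula of~\cite[Proposition~1]{RS}, read in our range of $\rho$.

\begin{prop}[Stability criterion]\label{crit}
$D$ is similar to $aL_r(\lambda_*I-L_r)$. Hence $r$ is weakly stable if and only if $\ltwo(L_r)\geq\lambda_*$, and stable if and only if $\ltwo(L_r)>\lambda_*$.
\end{prop}

A market may now have many equilibria, each with its own Laplacian, and we want conclusions that can be drawn from the network alone. Say that $r$ is \emph{$c$-condensed} if a richest agent $o$ satisfies
\[ r_o\geq c\qquad\text{and}\qquad\sum_{i:\,\dist(o,i)>k}r_i\leq(1-c)^k\quad\text{for all }k\geq0. \]
When degrees are at most $\Delta$, this implies that all but an $\eps$ fraction of the wealth belongs to a number of agents bounded in terms of $\eps$, $c$ and $\Delta$.

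\begin{theorem}[The degree threshold]\label{thm:deg} Fix $\Delta\geq3$.
\begin{enumerate}
\item If $|\rho|>\frac{\Delta}{2\sqrt{\Delta-1}}$, there is a $c=c(\rho,\Delta)>0$ such that in every market of maximum degree at most $\Delta$, every weakly stable equilibrium is $c$-condensed.
\item If $|\rho|\leq\frac{\Delta}{2\sqrt{\Delta-1}}$, there are arbitrarily large $\Delta$-regular markets, with coefficients in $\{0,1\}$, in which equal prices are a weakly stable equilibrium. It is stable if the inequality is strict.
\end{enumerate}
\end{theorem}

More information about the network lowers the threshold.

\begin{theorem}[Slowly growing and planar networks]\label{thm:geo} Let $r$ be a weakly stable equilibrium.
\begin{enumerate}
\item Suppose that for every $k\geq0$ at most $Mb^k$ agents are at distance $k$ from any given agent, where $b\geq1$. If $|\rho|>\frac{b+1}{2\sqrt b}$, then $r$ is $c$-condensed for some $c=c(\rho,b,M)>0$. In particular, every $\rho<-1$ suffices on subgraphs of a lattice $\mathbb Z^m$ of fixed dimension.
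\item If the network is planar, with any degrees, then $\max_ir_i\geq\lambda_*/8$, and $r$ is $(\lambda_*^2/8)$-condensed.
\end{enumerate}
\end{theorem}

If the coefficients lie in a bounded range, wealth falls off much faster than exponentially. Let $\Gamma$ be the largest row sum of $A$ divided by its smallest nonzero entry. (In the notation of~\cite{RS}, $\Gamma\leq\gamma\tilde\psi$.)

\begin{theorem}[The profile of wealth]\label{thm:prof}
There is a $K=K(\rho,c,\Gamma)$ such that in any $c$-condensed equilibrium, every agent $i$ at distance $k$ from the richest agent $o$ has
\[ \exp(-K|\rho|^k)\leq r_i\leq K\exp(-|\rho|^k/K). \]
\end{theorem}

Weakly stable equilibria always exist, and they are the ones that the dynamics select.

\begin{prop}[Typical trajectories]\label{typ}
In every market, for Lebesgue-almost every initial price vector, the solution of Eq.~\eqref{dyn} converges to a weakly stable equilibrium.
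\end{prop}

Our last theorem concerns the time that this takes. The \emph{home-biased market} with parameter $\beta>0$ on a connected network has $A_{ii}=1$, and $A_{ij}=\beta$ for $i\sim j$.

\begin{theorem}[The half-life of a fortune]\label{thm:time}
For every $\rho<-1$ and $\Delta\geq2$ there are $\beta_0,\eps>0$ such that the following hold in every home-biased market with $\beta\leq\beta_0$ and maximum degree at most $\Delta$.
\begin{enumerate}
\item Each agent is the richest at some stable equilibrium whose damping rate is at most $-\frac1{2(1+|\rho|)}$.
\item Let $o,o'$ be agents at distance $\ell\geq2$. Start from any prices with $p_o\geq\frac13-\eps$ and $p_{o'}\geq\frac23-\eps$, and let $T$ be the first time at which $p_o=\frac16$. Then, for some $K=K(\rho,\Delta,\beta)$,
\[ K^{-1}\exp\big(|\rho|^{\ell/2}/K\big)\leq T\leq\exp\big(K|\rho|^{\ell/2}\big). \]
Moreover $\|p(t)-r\|_\infty>\frac1{20}$ for every $t\leq T$ and every equilibrium $r$.
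\end{enumerate}
\end{theorem}

The constants do not depend on $n$, and the initial prices can be taken within a factor $O(n)$ of each other. For opposite agents on a ring, $T=\exp(\Theta(|\rho|^{n/4}))$. Every network of bounded degree has diameter $\Omega(\log n)$, so even on an expander one can choose $o,o'$ with $T\geq\exp(n^{\Omega(1)})$. We do not know whether the home bias can be dispensed with.

\section{Equilibrium: detailed balance, stability and a potential}
For any prices $p$ define
\[ W_{ij}=A_{ij}p_i^ap_j^a,\qquad \mu_i=\frac1{p_i}\sum_jW_{ij}=\frac{\sum_jA_{ij}p_j^a}{p_i^{1-a}}. \]
Agent $i$ spends $W_{ij}/\mu_i$ on good $j$. So Eq.~\eqref{dyn} reads
\begin{equation}\label{flux}
\dot p_j=\sum_iJ_{ij},\qquad J_{ij}=W_{ij}\Big(\frac1{\mu_i}-\frac1{\mu_j}\Big),
\end{equation}
where $J_{ij}$ is the net payment from $i$ to $j$. Money moves toward larger $\mu$, and we call $\mu_i$ the \emph{pull} of $i$.

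If the pulls are not all equal, some agent of maximum pull has a neighbor of smaller pull, and her price is rising. So $p$ is an equilibrium exactly when all pulls have a common value $\mu$. In that case the payments $W_{ij}/\mu$ are symmetric, which is the detailed balance property of~\cite{RS}.

\subsection{Proof of Proposition~\ref{crit}}
Let $P_{ij}=W_{ij}/(\mu_ip_i)$, a stochastic matrix. At equilibrium $I-P$ is similar to $L_r$. By Eq.~\eqref{flux}, $\dot\alpha_j=\sum_iP_{ji}(\mu_j/\mu_i-1)$. Each bracket vanishes at $r$, and the first-order change in the vector $\log\mu$ is $(aP-(1-a)I)\alpha$. Therefore
\[ D=(I-P)\big(aP-(1-a)I\big)=a(I-P)\big(\lambda_*I-(I-P)\big). \]
By connectedness all eigenvalues of $L_r$ but one are positive. For $\lambda>0$, the sign of $a\lambda(\lambda_*-\lambda)$ is that of $\lambda_*-\lambda$. \qed

\subsection{Three estimates away from equilibrium}
Let $\Phi(p)=\sum_{i,j}W_{ij}=\sum_ip_i\mu_i$. Then $\partial\Phi/\partial p_j=2a\mu_j$, so the equilibria are the critical points of $\Phi$ on the open simplex, and their common pull is $\mu=\Phi(r)$. By Eq.~\eqref{flux},
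\begin{equation}\label{diss}
\dot\Phi=2aE,\qquad E=\sum_{\{i,j\}:\,i\sim j}E_{ij},\qquad E_{ij}=J_{ij}(\mu_j-\mu_i)=W_{ij}\frac{(\mu_i-\mu_j)^2}{\mu_i\mu_j}.
\end{equation}
We call $E$ the \emph{dissipation}. Since $(x-1)^2/x\geq\log^2x$ for $x>0$,
\begin{equation}\label{logmu}
|\log(\mu_i/\mu_j)|\leq\sqrt{E_{ij}/W_{ij}}\qquad(i\sim j).
\end{equation}
Finally, Eq.~\eqref{flux} gives $\frac{d}{dt}p_j^{1-a}=(1-a)\big(\sum_iA_{ij}p_i^a/\mu_i-p_j^{1-a}\big)$. Integrating over one unit of time and keeping one term,
\begin{equation}\label{feed}
p_j(t)^{1-a}\geq\frac{1-a}{e}\int_{t-1}^t\frac{A_{ij}p_i(s)^a}{\mu_i(s)}\,ds\qquad(i\sim j,\ t\geq1).
\end{equation}

\subsection{Proof of Proposition~\ref{typ}}
In this proof constants may depend on the market and on the trajectory. We have $p_i^a/\mu_i\geq p_i/\sum_kA_{ik}$ and $\dot p_i\geq-p_i$. With Eq.~\eqref{feed} these give $p_j(t+1)\geq c\,p_i(t)^{1/(1-a)}$ whenever $j\sim i$ or $j=i$. Some price is at least $1/n$ at time $t$, so at time $t+n$ all prices exceed a positive constant independent of $t$. Thus the trajectory stays in a compact subset of the open simplex.

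Let $\omega=\max_i\mu_i-\min_i\mu_i$. On this compact set $E\geq c\,\omega^2$, while $\dot p$ and the gradient $\nabla\Phi$ along the simplex are $O(\omega)$. Hence $\dot\Phi\geq c'\|\nabla\Phi\|\|\dot p\|$, and $\dot\Phi=0$ implies $\dot p=0$. For real analytic $\Phi$, a precompact curve with these two properties converges to a point, by {\L}ojasiewicz's theorem in the form~\cite[Theorem~2.2]{AMA}. The limit is a rest point, that is, an equilibrium.

At an equilibrium that is not weakly stable, the derivative of the time-one map on the simplex has an eigenvalue greater than $1$. By the center-stable manifold theorem~\cite[Theorem~III.7]{Shub}, such an equilibrium has a neighborhood $N$ for which the points whose forward orbits stay in $N$ lie on a $C^1$ manifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. A trajectory converging to one of them lies, at some integer time, on one of the corresponding manifolds. The time-one map is a local diffeomorphism, so the initial points of these trajectories form a null set. \qed

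\section{Condensation in terms of the market Laplacian}
In this section $r$ is an equilibrium and $o$ is a richest agent. Let $Q_{ij}=W_{ij}/\mu$ be the payments; the row sums of $Q$ are the $r_i$. If $r$ is weakly stable, then by Proposition~\ref{crit} all eigenvalues of $P$ but the first are at most $1-\lambda_*=1/\theta$. So for every vector $f$,
\begin{equation}\label{gap}
\sum_{i,j}Q_{ij}f_if_j\leq\frac1\theta\sum_ir_if_i^2+\lambda_*\Big(\sum_ir_if_i\Big)^2.
\end{equation}
The usual expansion argument~\cite{AM} reduces condensation to a lower bound on $r_o$.

\begin{lemma}\label{tail} A weakly stable equilibrium is $(\lambda_*r_o)$-condensed. \end{lemma}
\begin{proof}
For $k\geq1$ let $S_k$ be the set of agents at distance at least $k$ from $o$, and let $m_k$ be their total wealth. Apply Eq.~\eqref{gap} to the indicator of $S_k$. It shows that the payments leaving $S_k$ are at least $\lambda_*m_k(1-m_k)\geq\lambda_*r_om_k$. They are all made by agents at distance exactly $k$, so they are at most $m_k-m_{k+1}$. Hence $m_{k+1}\leq(1-\lambda_*r_o)m_k$.
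\end{proof}

\subsection{Proof of Theorem~\ref{thm:geo}: slowly growing and planar networks}
For Part (1), the hypothesis says that $2x/(1+x^2)>1/\theta$ at $x=b^{-1/2}$. So we can choose $0<x<b^{-1/2}$ with
\[ \kappa:=\frac{2x}{1+x^2}-\frac1\theta>0, \]
and then $s\in(1,2)$ with $bx^s<1$. Put $f_i=x^{\dist(o,i)}$. Whenever $Q_{ij}>0$ the ratio $f_i/f_j$ is $x$, $1$ or $1/x$, and therefore $f_if_j\geq\frac{x}{1+x^2}(f_i^2+f_j^2)$. Substituting in Eq.~\eqref{gap},
\[ \Big(\sum_ir_if_i\Big)^2\geq\kappa\sum_ir_if_i^2\geq\kappa r_o. \]
On the other hand, by Jensen's inequality and because $o$ is richest,
\[ \Big(\sum_ir_if_i\Big)^s\leq\sum_ir_if_i^s\leq r_o\sum_{k\geq0}Mb^kx^{sk}=\frac{Mr_o}{1-bx^s}. \]
Together these give
\[ r_o^{2/s-1}\geq\kappa\Big(\frac{1-bx^s}{M}\Big)^{2/s}. \]
The exponent on the left is positive, so this bounds $r_o$ from below, and Lemma~\ref{tail} finishes the proof. In a subgraph of $\mathbb Z^m$ the growth condition holds for every $b>1$, with $M=M(b,m)$.

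For Part (2) we use~\cite[Theorem~3.9]{Pl}, which states the following. Let a connected simple planar graph have positive vertex weights $r_i$ of total $1$ and positive edge weights $Q_{ij}$, and suppose that $r_i+r_j<1/2$ for every edge. Then the second smallest eigenvalue of the operator $f\mapsto\big(r_i^{-1}\sum_{j\sim i}Q_{ij}(f_i-f_j)\big)_i$ is at most $8\max_i\sum_{j\sim i}Q_{ij}$.

In our case this operator is $I-P$. So either $r_o\geq1/4$, or the theorem applies and gives $\lambda_*\leq8r_o$. In both cases $r_o\geq\lambda_*/8$, and we apply Lemma~\ref{tail}. \qed

\subsection{Proof of Theorem~\ref{thm:deg}: the degree threshold}
Part (1) is Theorem~\ref{thm:geo}(1) with $b=\Delta-1$ and $M=2$.

For Part (2), Marcus, Spielman and Srivastava~\cite{MSS} construct, for every $\Delta\geq3$, arbitrarily large connected $\Delta$-regular graphs whose second largest adjacency eigenvalue is at most $2\sqrt{\Delta-1}$. Let $A$ be the adjacency matrix of one of them. At equal prices all pulls are equal, and $L_r=I-A/\Delta$. So $\ltwo(L_r)\geq1-2\sqrt{\Delta-1}/\Delta\geq\lambda_*$, and the last inequality is strict if the one in the hypothesis is. Now apply Proposition~\ref{crit}. \qed

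\subsection{Proof of Theorem~\ref{thm:prof}: the profile of wealth}
Scale $A$ so that its smallest nonzero entry is $1$. The equilibrium equations are
\begin{equation}\label{eqm} \mu\,r_i^{1-a}=\sum_jA_{ij}r_j^a, \end{equation}
and $\mu=\Phi(r)\leq\Gamma\sum_ir_i^{2a}\leq\Gamma$. So $r_i\geq\Gamma^{-1/(1-a)}r_j^\theta$ whenever $i\sim j$. Iterating along a shortest path from $o$, where $r_o\geq c$, gives the lower bound.

For the upper bound, Eq.~\eqref{eqm} at $o$ gives $\mu\geq r_j^a$ for any neighbor $j$ of $o$. By the lower bound, $\mu$ is thus at least a positive constant. Let $M_k$ be the largest price at distance at least $k$ from $o$, or $0$ if there is none. Eq.~\eqref{eqm} now gives $M_{k+1}\leq K_1M_k^\theta$ for some $K_1=K_1(\rho,c,\Gamma)\geq1$. That is, $N_k=K_1^{1/(\theta-1)}M_k$ satisfies $N_{k+1}\leq N_k^\theta$. Since $M_{k+1}\leq(1-c)^k$, there is a $k_0=k_0(\rho,c,\Gamma)$ with $N_{k_0}\leq1/e$. Then $M_k\leq\exp(-\theta^{k-k_0})$ for $k\geq k_0$, and smaller $k$ are covered by enlarging $K$. \qed

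\begin{remark}[on the necessity of the hypotheses]
Condensation depends on condition (c). If agent $i$ wants only good $i+1$ (mod $n$), Eq.~\eqref{dyn} becomes $\dot p_j=p_{j-1}-p_j$, and equal prices are stable for every $\rho$.

Theorem~\ref{thm:prof} must depend on $\Gamma$. Any connected symmetric nonnegative $Q$ with total weight $1$ and row sums $r_i$ is the payment matrix of an equilibrium: take $A_{ij}=Q_{ij}(r_ir_j)^{-a}$. On a path let $Q_{k,k+1}$ be proportional to $\eta^k$, with $\eta<1$. After the first vertex is deleted, the nonzero entries of $I-L_r$ are at most $\sqrt\eta$, so $\ltwo(L_r)\geq1-2\sqrt\eta$ by interlacing. For small $\eta$ this equilibrium is stable, and its prices decay only exponentially.
\end{remark}

\section{The half-life of a fortune}
This section proves Theorem~\ref{thm:time}. The market is home-biased, and ``small'' means small in terms of $\rho$ and $\Delta$ only. We assume $10\beta\Delta\leq1$. Directly from the definitions,
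\begin{equation}\label{home}
\mu_i=p_i^{2a-1}+\frac{\beta\sum_{j\sim i}p_j^a}{p_i^{1-a}},\qquad \sum_ip_i^{2a}\leq\Phi\leq(1+\beta\Delta)\sum_ip_i^{2a}.
\end{equation}
In particular $\int_0^\infty E\,dt\leq2$, by Eq.~\eqref{diss}. Let $H(x)=x^{2a}+(1-x)^{2a}$, which is strictly increasing on $[\frac12,1]$. For every agent $i$ we have $\Phi\leq(1+\beta\Delta)H(p_i)$.

\subsection{Local damping}
Fix an agent $o$, and let $r$ maximize $\Phi$ over the part of the closed simplex where $p_o\geq3/5$. Then $1\leq\Phi(r)\leq(1+\beta\Delta)H(r_o)$. So $r_o\to1$ as $\beta\to0$, uniformly over networks, and for small $\beta$ the constraint on $p_o$ is slack. No price is $0$. Otherwise some agent of price $0$ would have a neighbor of positive price, and moving an amount $x$ to her from $o$ would gain $\Omega(x^a)$ and lose $O(x)$. Thus $r$ is an equilibrium, with $\mu\geq1$.

The entries of $I-L_r$ are $A_{ij}(r_ir_j)^{a-1/2}/\mu$. After row and column $o$ are deleted, the row sums are at most $(1+\beta\Delta)(1-r_o)^{2a-1}$. By interlacing, $\ltwo(L_r)\geq1-(1+\beta\Delta)(1-r_o)^{2a-1}$, and this bound tends to $1$. The function $a\lambda(\lambda_*-\lambda)$ decreases for $\lambda\geq\lambda_*$, and equals $-1/(1+\theta)$ at $\lambda=1$. Part (1) follows from Proposition~\ref{crit}.

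\subsection{Bounding the loss of wealth by the dissipation}
We turn to Part (2). Call $o,o'$ the \emph{centers} and all other agents \emph{ordinary}, and let $h=\lfloor\ell/2\rfloor$. Theorem~\ref{thm:prof} suggests that prices halfway between the centers should be about $\exp(-\theta^h)$, which would limit the flow of money. We cannot assume this. The ordinary agents begin with arbitrary prices of constant total value, and they may form small fortunes of their own. We show instead that any faster loss by a center must be paid for in dissipation.

\begin{lemma}\label{leak}
There are $\eps_1\in(0,\frac16]$ and $K$, depending only on $\rho$ and $\Delta$, such that the following holds for small $\beta$. Suppose that throughout $[0,t]$ both centers have price at least $\frac14$ and all ordinary agents have price at most $\eps_1$. Then each center $z$ satisfies
\[ p_z(t)\geq p_z(0)-\frac{\eps_1}8-\frac1{100}\int_0^tE\,ds-Kt\exp(-\theta^h/K). \]
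\end{lemma}

The rest of this subsection proves the lemma. In it, $K$ denotes constants that depend only on $\rho$ and $\Delta$, and not on the parameters $\nu_0,\eps_1,\beta$.

Put $\nu=1/(8(\Delta+1))$. Let $0<\nu_0\leq\nu/4$ be a number to be fixed at the end, and choose $\eps_1\in(0,\frac16]$ with $\eps_1^{2a-1}\leq\nu_0/2$. Define
\[ \sigma=(2\Delta\beta/\nu_0)^{1/(1-a)},\qquad g(y)=(\beta y^a/\nu)^{1/(1-a)}\leq\sigma y^\theta, \]
and take $\beta$ small enough that $\Delta\theta\sigma^{a/2}\leq1/4$. Let $g_k=g^{(k)}(1)$ be the $k$th iterate of $g$ at $1$. It decreases in $k$, and $g_k\leq\sigma^k$. Also $g_k\leq\sigma^{\theta^{k-1}}$ for $k\geq1$.

\subsubsection*{Uphill chains}
Fix a time. For ordinary $v$, let $v^+$ be a richest neighbor of $v$, and let $w_v=W_{vv^+}$. By Eq.~\eqref{home}, $\mu_v\leq\nu_0/2+\Delta\beta p_{v^+}^a/p_v^{1-a}$. Therefore
\begin{align}
\mu_v\geq\nu_0&\quad\Longrightarrow\quad p_v\leq\sigma p_{v^+},\label{steep}\\
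\mu_v\geq\tfrac18&\quad\Longrightarrow\quad p_v\leq g(p_{v^+}).\label{steeper}
\end{align}
The centers have pull at least $\frac14$. Say that $v$ is \emph{attached} to a center $z$ if the chain $v,v^+,v^{++},\dots$, stopped at the first center it meets, ends at $z$, and all agents on it have pull at least $\frac18$. A center is attached to itself. By Eq.~\eqref{steeper}, an agent $v$ attached to $z$ has $p_v\leq g_{\dist(z,v)}$.

Let $U$ be the set of agents that are attached to neither center and have pull at least $2\nu_0$. We claim that
\begin{equation}\label{U} \sum_{v\in U}w_v\leq9E. \end{equation}
Given $v\in U$, follow the chain $v_0=v$, $v_{m+1}=v_m^+$, until the first $v_N$ that is a center or has pull below $\nu_0$. Prices increase strictly along the way by Eq.~\eqref{steep}, so the chain stops. Two agents on it have pulls that differ by a factor of at least $2$. Indeed, if $\mu_{v_N}<\nu_0$, take $v_0$ and $v_N$. If $v_N$ is a center, take $v_N$ and an agent of pull below $\frac18$, which exists because $v$ is not attached.

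By Eq.~\eqref{steep} again, $w_{v_{m+1}}/w_{v_m}=(p_{v_{m+2}}/p_{v_m})^a\geq\sigma^{-2a}\geq4\Delta$ for $m+1<N$. So Eq.~\eqref{logmu} and the Cauchy--Schwarz inequality give
\[ w_v\log^22\leq\Big(\sum_{m<N}(4\Delta)^{-m/2}\sqrt{E_{v_mv_{m+1}}}\Big)^2\leq2\sum_{m<N}(2\Delta)^{-m}E_{v_mv_{m+1}}. \]
A given edge occurs as $\{v_m,v_{m+1}\}$ for at most $\Delta^m$ starting points $v$, since $v_m$ must be its poorer end. Summing over $v$, and using $4/\log^22<9$, proves Eq.~\eqref{U}.

\subsubsection*{The wealth held around a center}
Fix a center $z$, and let $z'$ be the other one. We credit $z$ with the wealth of the agents around it, truncated so that it falls off at least as fast as the iterates of $g$. Give a walk $z=v_0,\dots,v_k=j$ the value $\min_mg^{(k-m)}(p_{v_m})$, and let $y_j$ be the largest value of a walk from $z$ to $j$. Erasing a loop does not decrease the value. So the maximum is over finitely many paths, and $y_j$ is a locally Lipschitz function of time. We have
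\[ y_z=p_z,\qquad y_j=\min\Big\{p_j,\ \max_{i\sim j}g(y_i)\Big\}\quad(j\neq z), \]
and $0<y_j\leq g_{\dist(z,j)}$. Hence $F=\sum_jy_j$ satisfies
\begin{equation}\label{F} p_z\leq F\leq p_z+\sum_{k\geq1}(\Delta\sigma)^k\leq p_z+2\Delta\sigma. \end{equation}

Let $S=\{j:y_j=p_j\}$, and let $\partial$ be the set of pairs $(i,j)$ with $i\in S$, $j\notin S$ and $i\sim j$. We need three facts.
\begin{enumerate}
\item[(i)] Every agent attached to $z$ is in $S$. This follows from Eq.~\eqref{steeper}, by induction on the length of the chain.
\item[(ii)] Every $i\in S$ has $\mu_i\geq\nu$. For $i\neq z$ there is a $k\sim i$ with $p_i\leq g(y_k)\leq g(p_k)$, which says that $\beta p_k^a/p_i^{1-a}\geq\nu$.
\item[(iii)] Every $(i,j)\in\partial$ has $W_{ij}\geq\nu g(p_i)$. Indeed $p_j>y_j\geq g(p_i)$, and $\beta p_i^a=\nu g(p_i)^{1-a}$.
\end{enumerate}

Each $j\notin S$ has a parent $i\sim j$ with $y_j=g(y_i)$; fix one. Passing to the parent increases $y$, so repeating this leads to $S$. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. So at almost every time, $\dot y_j=\dot p_j$ for $j\in S$, and $\dot y_j=g'(y_i)\dot y_i$ for $j\notin S$ with parent $i$. An agent has at most $\Delta$ children, and $g'(y)=\theta g(y)/y\leq\theta\sigma\leq1/(2\Delta)$. Summing a geometric series over descendants, and using Eq.~\eqref{flux} on $S$,
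\begin{equation}\label{Fdot}
\dot F\geq-\sum_{(i,j)\in\partial}\max\{J_{ij},0\}-2\sum_{(i,j)\in\partial}g'(p_i)|\dot p_i|.
\end{equation}

\subsubsection*{The weight of the boundary}
Call $(i,j)\in\partial$ \emph{remote} if $i$ or $j$ is attached to $z'$. For such a pair let $k=\dist(z,i)$. Then $p_i=y_i\leq g_k$. If $k<h$, the agent attached to $z'$ is at distance at least $\ell-k-1\geq h$ from $z'$, and so has price at most $g_h$. In either case $W_{ij}\leq g_{\max\{k,h\}}^a\leq(g_kg_h)^{a/2}$. At most $\Delta^{k+1}$ pairs have a given $k$. So
\begin{equation}\label{remote}
\sum_{\text{remote}}W_{ij}\leq\Delta g_h^{a/2}\sum_{k\geq0}(\Delta\sigma^{a/2})^k\leq2\Delta g_h^{a/2}=:\tau,\qquad \tau\leq K\exp(-\theta^h/K).
\end{equation}

If $(i,j)\in\partial$ is not remote, then by (i), $j$ is attached to neither center. If $\mu_j\leq\mu_i/2$, then $W_{ij}\leq2E_{ij}$. Otherwise $\mu_j\geq\nu/2\geq2\nu_0$ by (ii), so $j\in U$ and $W_{ij}\leq w_j$. With Eqs.~\eqref{U} and~\eqref{remote},
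\begin{equation}\label{bdry} \sum_{(i,j)\in\partial}W_{ij}\leq KE+\tau. \end{equation}

\subsubsection*{The second sum in Eq.~\eqref{Fdot}}
Let $(i,j)\in\partial$ and $k\sim i$. If $\mu_k\geq\mu_i/2$, then $J_{ik}^2=W_{ik}E_{ik}/(\mu_i\mu_k)\leq2p_iE_{ik}/\nu$, by (ii) and because $W_{ik}\leq p_i\mu_i$. Otherwise $|J_{ik}|=E_{ik}/(\mu_i-\mu_k)\leq2E_{ik}/\nu$. Using $g(p_i)\leq\sigma p_i$ and then (iii),
\[ g'(p_i)|J_{ik}|\leq\theta\sqrt\sigma\sqrt{2g(p_i)E_{ik}/\nu}+\frac{2\theta\sigma}{\nu}E_{ik}\leq\frac{3\theta\sqrt\sigma}{\nu}(W_{ij}+E_{ik}). \]
We sum over $k$ and over $\partial$. By Eq.~\eqref{bdry}, the second sum in Eq.~\eqref{Fdot} is at most $K\sqrt\sigma\,(E+\tau)$.

\subsubsection*{The first sum in Eq.~\eqref{Fdot}}
Only pairs with $\mu_j>\mu_i$ contribute, and each contributes at most $W_{ij}/\nu$. The remote pairs contribute at most $\tau/\nu$ in all. For any other contributing pair $j\in U$, and there are two cases.

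Suppose that $i$ is not attached to $z$. Then $i\in U$ as well. If $p_i\leq p_j$, then $p_i\leq\sigma p_{j^+}$ by Eq.~\eqref{steep}, and so $W_{ij}\leq\sigma^aw_j$. If $p_j\leq p_i$, then likewise $W_{ij}\leq\sigma^aw_i$.

Suppose that $i$ is attached to $z$. Then $\mu_j>\frac18$. Since $j$ is not attached to a center, neither is $j^+$. If $j^+\in U$, then Eq.~\eqref{steep} gives $W_{ij}\leq w_j\leq\sigma^aw_{j^+}$. If $j^+\notin U$, then $x=\mu_j/\mu_{j^+}\geq1/(16\nu_0)\geq2$. So $E_{jj^+}=w_j(x-1)^2/x\geq w_jx/4$, and $W_{ij}\leq w_j\leq64\nu_0E_{jj^+}$.

In these bounds each $w_v$ with $v\in U$, and each edge, is used by at most $2\Delta+\Delta^2$ pairs. By Eq.~\eqref{U}, the first sum is at most $K(\sigma^a+\nu_0)E+\tau/\nu$.

Collecting the two sums, we have at almost every time
\[ \dot F\geq-K(\sqrt\sigma+\nu_0)E-K\tau. \]
Now fix $\nu_0$ so that $K\nu_0\leq1/200$, and with it fix $\eps_1$. Then take $\beta$ so small that also $K\sqrt\sigma\leq1/200$ and $2\Delta\sigma\leq\eps_1/8$. Integrating, and using Eqs.~\eqref{F} and~\eqref{remote}, proves Lemma~\ref{leak}. \qed

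\subsection{The lower bound on $T$}
Take $\eps\leq\eps_1/8$ and $\beta\Delta\leq\eps_1$. Let $T_1\leq T$ be the first time at which $p_o=\frac13-\frac{\eps_1}2$ or $p_{o'}=\frac23-\frac{\eps_1}2$. We may assume that it is finite. On $[0,T_1]$ the centers have price at least $\frac14$, and the ordinary agents together hold at most $\eps_1$. So Lemma~\ref{leak} applies.

On this interval $p$ stays within distance $2\eps_1$, in the norm $\|\cdot\|_1$, of the vector with entries $\frac13$ at $o$ and $\frac23$ at $o'$. The function $\sum_ip_i^{2a}$ is $2$-Lipschitz in that norm. Hence by Eqs.~\eqref{diss} and~\eqref{home},
\[ \int_0^{T_1}E\,dt\leq\Phi(p(T_1))-\Phi(p(0))\leq8\eps_1+\beta\Delta\leq9\eps_1. \]
At time $T_1$ one of the centers has lost at least $3\eps_1/8$. Lemma~\ref{leak} therefore gives
\[ KT_1\exp(-\theta^h/K)\geq\frac{3\eps_1}8-\frac{\eps_1}8-\frac{9\eps_1}{100}\geq\frac{\eps_1}8. \]
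Since $h\geq(\ell-1)/2$, this is the lower bound of Theorem~\ref{thm:time}.

\subsection{The upper bound on $T$}
Take $\beta$ and $\eps$ small enough that $\frac23-\eps>\frac35$ and $H(\frac23)-4\eps>(1+\beta\Delta)H(\frac35)$. The potential starts at $H(\frac23)-4\eps$ or more and never decreases, so $p_{o'}$ never falls to $\frac35$. Thus $\frac16\leq p_o<\frac25$ and $p_{o'}>\frac35$ for $t\leq T$.

Consider any prices with $\frac1{10}\leq p_o\leq\frac9{20}$ and $p_{o'}\geq\frac{11}{20}$. By Eq.~\eqref{home}, $\mu_o\leq(\frac9{20})^{2a-1}+10\beta\Delta$ and $\mu_{o'}\geq(\frac{11}{20})^{2a-1}$. So for small $\beta$ there is a $\xi=\xi(\rho)\in(0,\frac12]$ with
\begin{equation}\label{unequal} \log^2(\mu_{o'}/\mu_o)\geq\xi,\qquad \mu_o\leq2,\qquad\mu_{o'}\leq2. \end{equation}
In particular such prices are not an equilibrium. This proves that $\|p(t)-r\|_\infty>\frac1{20}$ for $t\leq T$.

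It remains to show that the difference in pulls forces dissipation. Let $o=v_0,\dots,v_\ell=o'$ be a shortest path. Define
\[ b_0=\frac16,\qquad b_{k+1}=\Big(\frac{(1-a)\beta}{4e^2}\Big)^{1/(1-a)}b_k^\theta,\qquad Z=\frac{\ell}{\beta b_h^2}. \]
The $b_k$ decrease, and $Z\leq\exp(K\theta^h)$ with $K=K(\rho,\Delta,\beta)$. If all prices on a segment $v_k,\dots,v_m$ of the path are at least $b_h$, then each of its edges has $W\geq\beta b_h^2$. So Eq.~\eqref{logmu} and the Cauchy--Schwarz inequality give
\begin{equation}\label{resist} \log^2(\mu_{v_k}/\mu_{v_m})\leq ZE. \end{equation}

We claim that $\int_IE\,dt\geq\xi/Z$ for every interval $I=[s,s+h+1]$ contained in $[0,T]$. Suppose not. Then $ZE\leq1$ on $I$, outside a set of times of measure less than $\frac12$. We show by induction on $k\leq h$ that the prices of $v_k$ and $v_{\ell-k}$ are at least $b_k$ throughout $[s+k,s+h+1]$. This holds for $k=0$. Suppose that it holds up to $k<h$. By Eqs.~\eqref{unequal} and~\eqref{resist}, $\mu_{v_k}\leq2e$ for at least half of any unit interval in $[s+k,s+h+1]$. So for $t\in[s+k+1,s+h+1]$, Eq.~\eqref{feed} gives
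\[ p_{v_{k+1}}(t)^{1-a}\geq\frac{1-a}e\cdot\frac12\cdot\frac{\beta b_k^a}{2e}=b_{k+1}^{1-a}. \]
The same argument applies from the other end of the path, and this completes the induction. During the last unit of time in $I$, then, all prices on the path are at least $b_h$. By Eqs.~\eqref{unequal} and~\eqref{resist}, $E\geq\xi/Z$ throughout that unit. This contradiction proves the claim.

The total dissipation is at most $2$, so $[0,T]$ contains at most $2Z/\xi$ such intervals with disjoint interiors. Therefore
\[ T\leq(h+1)(1+2Z/\xi)\leq\exp(K\theta^{\ell/2}), \]
which completes the proof of Theorem~\ref{thm:time}. \qed

\end{document}
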